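# A short proof of Lacour's oracle inequality for the stationary density of a Markov chain

Claude

*Autonomous unpublished manuscript*

This note gives an elementary proof of Theorem 3 of Lacour [4], in the stronger form established in her erratum [5]. The theorem is an oracle inequality for penalized projection estimators on nested models, for a stationary, strongly aperiodic, geometrically ergodic chain.

The proof in [5] applies Adamczak's concentration inequality [1, Theorem 7]. That inequality rests in turn on Talagrand's inequality, the Hoffmann-Jørgensen inequality and an Orlicz norm estimate for empirical processes. Here all of these are replaced by the concavity of the square root and an induction on time. The only results quoted in the proof of Theorem 3 are Kac's formula and Kendall's renewal theorem.

The same argument gives Proposition 1 and the risk inequality of Theorem 9, the other two results repaired in [5]. Lacour's numbering is kept for her statements.

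## The framework

Let $(X_k)_{k\ge0}$ be a real Markov chain with kernel $P$, whose invariant probability $\mu$ has a Lebesgue density. Let $f$ be the restriction of this density to $[0,1]$. The norm and inner product are those of $L^2([0,1])$, and functions on $[0,1]$ are extended by zero. The assumptions are those of [4], with M1 relaxed as in [5].

- **A1, A2.** The chain is irreducible and positive recurrent, and $X_0\sim\mu$.
- **A3.** The function $f$ is bounded.
- **A4.** $P(x,\cdot)\ge h(x)\nu(\cdot)$ for all $x$, where $\nu$ is a probability, $0\le h\le1$ and $\int h\,d\mu>0$.
- **A5.** $\|P^k(x,\cdot)-\mu\|_{TV}\le V(x)\rho^k$ for all $x$ and $k\ge1$, where $V$ is finite and $\rho<1$.
- **M1.** The models $S_m$, $m\in\mathcal M_n$, are distinct subspaces of $(L^2\cap L^\infty)([0,1])$, of dimensions $1\le D_m\le n$.
- **M2.** $\|t\|_\infty\le r_0\sqrt{D_m}\,\|t\|$ for $t\in S_m$.
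- **M3.** If $D_m\le D_{m'}$, then $S_m\subset S_{m'}$.

Let $f_m$ be the orthogonal projection of $f$ on $S_m$. For an orthonormal basis $(\varphi_j)$ of $S_m$, put
$$\Phi_m(x)=\sum_j\varphi_j(x)\varphi_j\in S_m,\qquad \hat f_m=\frac1n\sum_{i=1}^n\Phi_m(X_i).$$
Then $\langle\Phi_m(x),t\rangle=t(x)$ for $t\in S_m$. Hence $\hat f_m$ minimizes $\gamma_n(t)=\|t\|^2-\frac2n\sum_{i=1}^n t(X_i)$ on $S_m$, and $\gamma_n(\hat f_m)=-\|\hat f_m\|^2$. With $\nu_n(t)=\frac1n\sum_{i=1}^nt(X_i)-\langle t,f\rangle$, set
$$Z_m=\|\hat f_m-f_m\|=\sup_{t\in S_m,\ \|t\|=1}|\nu_n(t)|.$$

We use Nummelin's splitting [8]. Given $X_k$ and the past, draw $\varepsilon_k\in\{0,1\}$ with mean $h(X_k)$. Then draw $X_{k+1}$ from $\nu$ if $\varepsilon_k=1$, and from $(P(X_k,\cdot)-h(X_k)\nu)/(1-h(X_k))$ otherwise. This leaves the law of $(X_k)$ unchanged, and the stationary chain $(X_k,\varepsilon_k)$ has the atom $A=\{\varepsilon=1\}$. If $(X_k)$ already has an atom $A$, take $h=\mathbf 1_A$. Write
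$$\mu(A)=\int h\,d\mu,\qquad \mathbb P_A=\mathbb P(\,\cdot\mid\varepsilon_0=1),\qquad \tau=\min\{k\ge1:\varepsilon_k=1\}.$$
On $\{\varepsilon_i=1\}$, given the history up to time $i$, the process after time $i$ has the law of $(X_k,\varepsilon_k)_{k\ge1}$ under $\mathbb P_A$. Two classical facts are needed.

- *Kac's formula* [7, Section 10.2]. For bounded measurable $\psi$,
$$\mathbb E_A\sum_{k=1}^{\tau}\psi(X_k)=\mathbb E_A(\tau)\int\psi\,d\mu,\qquad \mathbb E_A(\tau)=\frac1{\mu(A)}.\tag{1}$$

- *An exponential moment.* For some $s>0$,
$$\mathbb E e^{s\tau}<\infty,\qquad\text{and therefore}\qquad \mathbb E_Ae^{s\tau}<\infty.\tag{2}$$
This follows from Kendall's theorem [7, Theorem 15.1.1]: if a renewal sequence converges geometrically to a limit $u_\infty>0$, then its gap $\ell$, whose mean is $1/u_\infty$, has an exponential moment. Indeed, choose $G=\{V\le M\}$ with $\nu(G)>0$. The times $k$ with $\varepsilon_k=1$ and $X_{k+1}\in G$ form a stationary renewal process. Its renewal sequence $u_k=\int_GP^{k-1}h\,d\nu$ converges geometrically to $\nu(G)\mu(A)$, by A5. Its first positive point $\tau'$ satisfies $\mathbb P(\tau'=k)=u_\infty\mathbb P(\ell\ge k)$, by stationarity. Since $\tau\le\tau'$, (2) holds.

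Put
$$\kappa=\mu(A)\,\mathbb E_A(\tau^2)=\mathbb E_A(\tau^2)/\mathbb E_A(\tau)\ge1.$$
Below, $C$ and $c$ are positive constants that depend only on the split chain and on $r_0$. The value of $C$ may change from line to line.

## The short proof of Proposition 1

All the results follow from one deviation bound.

**Lemma A.** *Under A1–A5, M1 and M2, for every $x\ge0$,*
$$\mathbb P\Big(Z_m\ge r_0\sqrt{D_m/n}\,\big(3\sqrt\kappa+x\big)\Big)\le C\exp\big(-cD_m^{1/8}x\big).$$

**Remark 1.** The proof follows a smooth function of the norm along the partial sums, a classical device for martingales (see Pinelis [10]). The closest idea is that of Rakhlin and Sridharan [11], who bound the norm of a martingale pathwise by a scalar martingale plus an explicit term. Inequality (4) below plays that role. Oliveira [9, Section 4.4] also measures increments in the direction of the current sum. The bound on an excursion by its length comes from Lemma 10 of [5].

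**Proof of Lemma A.** Write $D=D_m$ and define the $S_m$-valued quantities
$$Y(x)=\frac{\Phi_m(x)-f_m}{2r_0\sqrt D},\qquad U_k=\sum_{i=1}^kY(X_i),$$
so that $Z_m=2r_0\sqrt D\,\|U_n\|/n$. We have $f_m=\int\Phi_m\,d\mu$, and M2 gives $\|\Phi_m(x)\|\le r_0\sqrt D$. Thus $\int Yd\mu=0$ and $\|Y(x)\|\le1$. Moreover, $Y$ is small on average in each fixed direction: for $u\in S_m$ with $\|u\|\le1$,
$$\int|\langle u,Y\rangle|\,d\mu\le\frac{\int|u|f}{r_0\sqrt D}\le\frac{\|f\|}{r_0\sqrt D}.\tag{3}$$

Set
$$a=\sqrt{\kappa n},\qquad b=\frac{\kappa}{2a}=\frac a{2n},\qquad L=1+\sqrt\kappa,\qquad \lambda=\frac{s}{4L}\,\frac{D^{1/8}}{\sqrt n}.$$
Then $1+b\le L$ and $\lambda L\le s/4$.

The function $N(y)=\sqrt{a^2+\|y\|^2}$ on $S_m$ is convex and 1-Lipschitz. Its gradient $u=y/N(y)$ has norm at most 1, and
$$0\le N(y+z)-N(y)-\langle u,z\rangle\le\frac{\|z\|^2}{2a}.\tag{4}$$
The lower bound is convexity. For the upper bound, use $\sqrt{v^2+w}\le v+w/(2v)$ with $v=N(y)\ge a$ and $w=2\langle y,z\rangle+\|z\|^2$.

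We follow $N(U_k)-bk$ from one visit to the atom to the next.

- *One excursion.* Fix $y\in S_m$ and let
$$\eta=N(y+U_\tau)-N(y)-b\tau.$$
Since $\|U_\tau\|\le\tau$, we have $|\eta|\le L\tau$. By (4),
$$\eta=\langle u,U_\tau\rangle+\zeta-b\tau,\qquad 0\le\zeta\le\frac{\tau^2}{2a}.$$
The choice of $b$ gives $\mathbb E_A\zeta\le b\,\mathbb E_A\tau$. Using (1), (3) and $2b=\sqrt{\kappa/n}\le\sqrt{\kappa/D}$, we get
$$\mathbb E_A\eta\le0,\qquad \mathbb E_A|\eta|\le\Big(\frac{\|f\|}{r_0\sqrt D}+2b\Big)\mathbb E_A\tau\le CD^{-1/2}.$$
By Cauchy–Schwarz and (2),
$$\mathbb E_A\big(\eta^2e^{\lambda|\eta|}\big)\le\big(\mathbb E_A|\eta|\big)^{1/2}\big(\mathbb E_A[L^3\tau^3e^{s\tau/2}]\big)^{1/2}\le CD^{-1/4}.$$
As $e^v\le1+v+v^2e^{|v|}$, it follows that, uniformly in $y$,
$$\mathbb E_Ae^{\lambda\eta}\le1+C\lambda^2D^{-1/4}\le1+C/n.\tag{5}$$

- *Induction on time.* For $i\ge0$, let
$$T_i=\min\{k>i:\varepsilon_k=1\},\qquad R_i=N(U_{T_i})-bT_i.$$
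Let $i\ge1$. On $\{\varepsilon_i=0\}$ we have $T_i=T_{i-1}$, so $R_i=R_{i-1}$. On $\{\varepsilon_i=1\}$ we have $T_{i-1}=i$, so $R_{i-1}$ is determined by the history up to time $i$. Given that history, $R_i-R_{i-1}$ then has the law of $\eta$ under $\mathbb P_A$, with $y=U_i$. Adding the contributions of the two events and using (5),
$$\mathbb Ee^{\lambda R_i}\le(1+C/n)\,\mathbb Ee^{\lambda R_{i-1}}.$$
Since $R_0\le a+\tau$, we conclude from (2) that
$$\mathbb Ee^{\lambda(R_n-a)}\le(1+C/n)^n\,\mathbb Ee^{s\tau}\le C.\tag{6}$$

- *Return to time $n$.* We have $\|U_n\|\le N(U_{T_n})+(T_n-n)$ and $bn=a/2$. Therefore
$$\|U_n\|-\tfrac32a\le(R_n-a)+L(T_n-n).$$
By stationarity, $T_n-n$ has the law of $\tau$. Cauchy–Schwarz, (2) and (6) give
$$\mathbb E\exp\Big(\frac\lambda2\big(\|U_n\|-\tfrac32a\big)\Big)\le C.$$

The event in the lemma is $\{\|U_n\|-\frac32a\ge x\sqrt n/2\}$. Markov's inequality finishes the proof, with $c=s/(16L)$. $\square$

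**Proposition 1.** *Under A1–A5, M1 and M2,*
$$\mathbb E\|\hat f_m-f\|^2\le d^2(f,S_m)+CD_m/n.$$

**Proof of Proposition 1.** We have $\|\hat f_m-f\|^2=d^2(f,S_m)+Z_m^2$. Integrating the bound of Lemma A, with $D_m\ge1$, gives $\mathbb EZ_m^2\le CD_m/n$. $\square$

## The short proof of Theorem 3

**Theorem 3.** *Assume A1–A5 and M1–M3, and let*
$$\operatorname{pen}(m)=K\mu(A)\mathbb E_A(\tau^2)\,r_0^2\,\frac{D_m}n,\qquad K\ge64.$$
*Let $\hat m$ minimize $\gamma_n(\hat f_m)+\operatorname{pen}(m)$ over $\mathcal M_n$, and put $\tilde f=\hat f_{\hat m}$. Then, for every $n\ge1$,*
$$\mathbb E\|\tilde f-f\|^2\le\inf_{m\in\mathcal M_n}\Big\{d^2(f,S_m)+\frac52\operatorname{pen}(m)\Big\}+\frac Cn.$$

**Remark 2.** This implies the bound $3\inf_m\{d^2(f,S_m)+\operatorname{pen}(m)\}+C/n$ of [4, 5]. The penalty and the range $D_m\le n$ are those of the erratum, and the numerical threshold for $K$ is explicit. Assumption A3 is used only through $\|f\|<\infty$, so $f\in L^2([0,1])$ suffices.

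**Remark 3.** Reducing an oracle inequality to a bound like Proposition 12 below is the method of Birgé and Massart [2]. Comte and Merlevède [3] and Lerasle [6] obtain related oracle inequalities for mixing sequences, with other penalties. They couple with independent blocks and then apply Talagrand-type inequalities.

**Proposition 12.** *Assume A1–A5 and M1–M3. Let $B(m,m')$ be the unit sphere of $S_m+S_{m'}$, and let $p(m,m')=16\kappa r_0^2\dim(S_m+S_{m'})/n$. For every $m\in\mathcal M_n$,*
$$\sum_{m'\in\mathcal M_n}\mathbb E\Big[\sup_{t\in B(m,m')}\nu_n^2(t)-p(m,m')\Big]_+\le\frac Cn.$$

**Proof of Proposition 12.** For a model $S_k$, put $\xi_k=Z_k/(r_0\sqrt{D_k/n})$. By Lemma A and $\kappa\ge1$,
$$\mathbb E[\xi_k^2-16\kappa]_+=\int_{\sqrt\kappa}^\infty2(3\sqrt\kappa+x)\,\mathbb P(\xi_k>3\sqrt\kappa+x)\,dx\le C\int_1^\infty xe^{-cD_k^{1/8}x}dx\le Ce^{-cD_k^{1/8}}.$$
By M3, $S_m+S_{m'}$ is the larger of the two models, and it has a given dimension $D$ for at most $D$ indices $m'$. The sum is therefore at most
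$$\frac Cn\sum_{D\ge1}D^2e^{-cD^{1/8}},$$
and this series converges. $\square$

**Proof of Theorem 3.** Let
$$W=\max_{k\in\mathcal M_n}\big[Z_k^2-\tfrac14\operatorname{pen}(k)\big]_+.$$
Proposition 12, applied with the smallest model, gives $\mathbb EW\le C/n$. It is thus enough to prove, for each $m$, the pathwise bound
$$\|\tilde f-f\|^2\le d^2(f,S_m)+\tfrac52\operatorname{pen}(m)+2W.\tag{7}$$
When $S_k\subset S_l$, the projections of $\hat f_l$ and $f_l$ on $S_k$ are $\hat f_k$ and $f_k$. Consequently,
$$\gamma_n(\hat f_k)-\gamma_n(\hat f_l)=\|\hat f_l-\hat f_k\|^2\le2\|f_l-f_k\|^2+2Z_l^2.\tag{8}$$

- *Case $S_{\hat m}\subset S_m$.* The definition of $\hat m$ and the equality in (8) give $\|\tilde f-\hat f_m\|^2\le\operatorname{pen}(m)$. Hence
$$\|\tilde f-f\|^2=d^2(f,S_m)+\|\tilde f-f_m\|^2\le d^2(f,S_m)+2\operatorname{pen}(m)+2Z_m^2.$$

- *Case $S_m\subset S_{\hat m}$.* Now (8) gives $\operatorname{pen}(\hat m)-\operatorname{pen}(m)\le2\|f_{\hat m}-f_m\|^2+2Z_{\hat m}^2$. Hence
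$$\begin{aligned}\|\tilde f-f\|^2&=d^2(f,S_m)-\|f_{\hat m}-f_m\|^2+Z_{\hat m}^2\\&\le d^2(f,S_m)+\tfrac12\operatorname{pen}(m)+2\big(Z_{\hat m}^2-\tfrac14\operatorname{pen}(\hat m)\big).\end{aligned}$$

In both cases (7) follows from the definition of $W$. $\square$

## The short proof of Theorem 9

Suppose that $P$ has a density $\pi$, and put $g(x,y)=f(x)\pi(x,y)$. Norms of functions of two variables are taken on $[0,1]^2$. Let $\tilde g$ be any estimator of $g$, and let $a_n=n^\beta$ with $\beta>0$. Define $\tilde\pi(x,y)=\tilde g(x,y)/\tilde f(x)$ where this quotient exists and has modulus at most $a_n$, and $\tilde\pi(x,y)=0$ elsewhere.

**Theorem 9 (risk inequality).** *In the setting of Theorem 3, suppose that $\|\pi\|_\infty<\infty$ and that $f\ge\chi>0$ on $[0,1]$. Suppose also that, for some $\theta>0$,*
$$\max_{m\in\mathcal M_n}D_m\le n^{1/2-\theta},\qquad \max_{m\in\mathcal M_n}\|f-f_m\|_\infty\to0.\tag{9}$$
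*Then, for large $n$,*
$$\mathbb E\|\tilde\pi-\pi\|^2\le\frac8{\chi^2}\Big(\mathbb E\|\tilde g-g\|^2+\|\pi\|_\infty^2\,\mathbb E\|\tilde f-f\|^2\Big)+o(n^{-1}).$$

**Remark 4.** The hypotheses of [4] imply (9). There $\ln n\le D_m\le n^{1/4}$ and $f\in B^\alpha_{2,\infty}$ with $\alpha>1/2$, and the models come from standard nested families for which $d(f,S_m)=O(D_m^{-\alpha})$. For $S_k\subset S_l$, M2 gives $\|f_l-f_k\|_\infty\le r_0\sqrt{D_l}\,d(f,S_k)$. Summing along geometrically growing dimensions yields $\|f-f_m\|_\infty=O(D_m^{1/2-\alpha})$.

The convergence rate for $\tilde\pi$ in [4] also uses the bound on $\mathbb E\|\tilde g-g\|^2$ from Theorem 7 of that paper, which is not reproved here.

**Proof of Theorem 9.** Let $E_n=\{\|\tilde f-f\|_\infty\le\chi/2\}$, and let $S_{m_0}$ be the largest model. By M2 and M3,
$$\|\tilde f-f_{\hat m}\|_\infty\le r_0\sqrt{D_{m_0}}\,Z_{m_0}.$$
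For large $n$, (9) shows that on $E_n^c$ we have
$$Z_{m_0}>\frac{\chi}{4r_0\sqrt{D_{m_0}}}\ge r_0\sqrt{\frac{D_{m_0}}n}\;\frac{\chi n^\theta}{4r_0^2}.$$
By Lemma A, $\mathbb P(E_n^c)$ decreases faster than every power of $n$. Since $|\tilde\pi-\pi|\le a_n+\|\pi\|_\infty$, the event $E_n^c$ contributes $o(n^{-1})$ to the risk.

On $E_n$ we have $\tilde f\ge\chi/2$. Once $a_n\ge2\|\pi\|_\infty$, replacing a value of modulus larger than $a_n$ by zero can only bring it closer to $\pi$. So on $E_n$,
$$|\tilde\pi-\pi|\le\Big|\frac{\tilde g}{\tilde f}-\pi\Big|\le\frac2\chi\Big(|\tilde g-g|+\|\pi\|_\infty|\tilde f-f|\Big).$$
Squaring and integrating gives the result. $\square$
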